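# Sub-Stratification Changes the Rate: Bounded-Width Confidence Intervals for the Gini Index Under Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Household surveys often split each cluster into affluent and non-affluent households before sampling. Shivam, Chattopadhyay and Hazra (arXiv:2602.21579) found in simulations that this saves about 6% of the clusters needed for a Gini confidence interval of width $\omega$. We ask how large the saving can be. For incomes with tail index $\tau\in(1,2)$, it is a power of $\omega$. Put $\gamma=2/\tau-1$. With $L$ sub-strata, $k$ interviews in each, $M$ households per cluster and a listing error of finite variance, the minimax number of clusters has order
$$\omega^{-2}+k^{-1}\omega^{-2/(1-\gamma^L)}+M^{-1}\omega^{-2/(1-\gamma)}.$$
The lower bound covers every partition, stopping rule and estimator. We also characterize the designs under which the usual purely sequential procedure has an asymptotically deterministic sample size. Under these designs it is first-order efficient and its normal interval has exact asymptotic coverage, although income has infinite variance. Its cost can be brought within any diverging factor of the minimax order.

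## 1. Introduction

Much of a country's income goes to a few households, and a survey that misses them misjudges inequality. Let $X>0$ be household income, with distribution function $F$ and finite mean $\mu$. The Gini index, twice the area between the Lorenz curve and the diagonal, can be written as
$$G=1-\frac{D}{\mu},\qquad D=\int_0^\infty\{1-F(x)\}^2\,dx. \tag{1.1}$$

Binder and Kovacevic (1995) and Bhattacharya (2007) developed inference for $G$ from complex surveys. Darku et al. (2020) constructed intervals of bounded width by sampling clusters sequentially, in the manner of Chow and Robbins (1965). Shivam et al. (2026a) added affluent and non-affluent sub-strata and studied asymptotic efficiency and consistency. Shivam et al. (2026b) allow any number of sub-strata in a related selection problem. These works require a finite asymptotic variance, and sub-stratification affects only its value.

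Fitted tail indices of top incomes are, however, often below two (Atkinson et al., 2011). Under independent sampling the sample Gini index then has a stable limit (Fontanari et al., 2018), and no regular root-$n$ estimator exists (Beare and Kaji, 2026). For a mean with only a $\tau$-th moment, accuracy $\omega$ costs order $\omega^{-\tau/(\tau-1)}$ observations (Devroye et al., 2016). Blanchet et al. (2026) show that under power tails the fixed-width stopping time has this order and remains random in the limit. They restore coverage by subsampling, at the same order of cost.

Stratum boundaries for skewed populations have been studied by Dalenius and Hodges (1959), Lavallée and Hidiroglou (1988) and Gunning and Horgan (2004), and for Pareto populations by Rao et al. (2014). That work minimizes a finite variance. To our knowledge, it does not determine how the rate of convergence depends on the number of strata when the variance is infinite.

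### 1.1 Contribution of this article

We ask what the affluent sub-stratum can achieve if the line defining it is chosen with $\omega$ in mind. There are three answers.

1. We find the minimax number of clusters for every number of sub-strata. For $\tau=3/2$ and large clusters, one, two and three sub-strata give $\omega^{-3}$, $\omega^{-9/4}$ and $\omega^{-27/13}$.
2. We give a necessary and sufficient condition on the design for the purely sequential rule to have a deterministic first-order sample size. Under it, normal quantiles are valid.
3. We give explicit designs that satisfy this condition at nearly minimax cost.

The lower bound applies the classical two-point method to a set of households that the partition is forced to undersample. The recursion defining the optimal lines resembles the grids used for batched bandits by Perchet et al. (2016).

Section 2 describes the design and assumptions, and Section 3 the procedures. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. All lemmas and proofs are in the Appendix.

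## 2. Complex survey design and estimator of the Gini index

We work within one geographical stratum, with an unlimited supply of independent, identically distributed clusters. A cluster has an unobserved type $\Theta$ and $M$ households. Household $h$ has an income $X_h>0$ and an affluence rank $U_h\in(0,1)$. The rank is available when the cluster is listed, and small ranks indicate affluence. Given $\Theta$, the pairs $(U_h,X_h)$ are independent and identically distributed.

A design is a partition of $(0,1)$ into Borel sets $A_1,\dots,A_L$, possibly empty, used in every cluster. Suppose $M_j$ households of a cluster have rank in $A_j$. A simple random sample of $k\wedge M_j$ of them is interviewed, and each receives the weight
$$w_h=\frac{M_j}{M\,(k\wedge M_j)}.$$
The other households have weight zero, so the weights in a cluster sum to one. From $n$ clusters we form the unbiased estimator
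$$\widehat F_n(x)=\frac1n\sum_{i=1}^n\sum_{h}w_{ih}\mathbf 1(X_{ih}\le x).$$
Substituting $\widehat F_n$ for $F$ gives $\widehat\mu_n$, $\widehat D_n$ and $\widehat G_n$. The linearization variance estimator is
$$V_n^2=\frac1{n-1}\sum_{i=1}^n\Big\{\sum_hw_{ih}\widehat\psi_n(X_{ih})\Big\}^2,$$
where
$$\widehat\psi_n(x)=\frac{(1-\widehat G_n)(x+\widehat\mu_n)-2\int (x\wedge y)\,d\widehat F_n(y)}{\widehat\mu_n}.$$
These are the estimators of Shivam et al. (2026a), apart from the convention at the jumps of $\widehat F_n$.

Fix $\tau\in(1,2)$, $r>\tau$, $K\ge3$ and $\alpha\in(0,1/2)$.

**Notations:**

N1. Let $\beta=1/\tau$, $s=r\wedge2$, $\lambda=s/(s-1)$ and
$$\gamma=1-\lambda(1-\beta)=\frac{s\beta-1}{s-1}\in(0,1).$$
For $r\ge2$, we have $\lambda=2$ and $\gamma=2/\tau-1$.

N2. Let $q=\omega^{1/(1-\beta)}$, so that $q^{1-\gamma}=\omega^\lambda$.

N3. For $u\in A_j$, let $a(u)=|A_j|$, the Lebesgue measure of $A_j$. Let $b(u)=a(u)+1/M$.

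N4. For $t\in(0,1)$, let
$$v(t)=t^{-(1-\gamma)\gamma^L/(1-\gamma^L)},\qquad \pi_j(t)=v(t)^{-(\gamma^{-1}+\dots+\gamma^{-j})}.$$
Then
$$\pi_0=1,\qquad \pi_L=t,\qquad \pi_{j-1}=v\,\pi_j^\gamma\ge v\,\pi_j. \tag{2.1}$$

N5. For a cluster and $B\subset(0,1)$, let $Y(B)=\sum_hw_hX_h\mathbf 1(U_h\in B)$ and $Y=Y((0,1))$. Let $S_n=\sum_{i\le n}Y_i^2$, $\kappa=(1-G)/\mu$ and $\widehat\kappa_n=(1-\widehat G_n)/\widehat\mu_n$.

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

**Assumptions:** Write $X=RU^{-\beta}$.

AN1. Given $\Theta$, the rank $U$ has a density between $1/K$ and $K$.

AN2. $E(R^r\mid U,\Theta)\le K^r$.

AN3. $E(R\mid U,\Theta)\ge1/K$ when $U\le1/2$.

Let $\mathcal P$ be the class of populations satisfying AN1–AN3.

Assumption AN1 permits rich and poor clusters but excludes extreme segregation. The factor $R$ is the part of income that the listing does not predict. It is constant for a perfectly ranked Pareto population, and AN2 also permits, for example, lognormal listing errors. Assumption AN3 makes the tail heavy: with AN1 and Jensen's inequality it gives $EX^\tau=\infty$. Thus every population in $\mathcal P$ has infinite variance, while $\mu\asymp1$.

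## 3. Sequential procedures

### 3.1 General procedures

A procedure consists of a design, a stopping time $N$ counting clusters, and an interval $I$ of length at most $\omega$. Both $N$ and $I$ may use the incomes of the interviewed households and the exact ranks of all listed households. A procedure is *valid* if $P(G\in I)\ge1-\alpha$ for every $P\in\mathcal P$. The minimax number of clusters is
$$n^*=\inf_{\text{valid procedures}}\ \sup_{P\in\mathcal P}E_PN.$$

### 3.2 Purely sequential procedure

Let $z$ be the upper $\alpha/2$ standard normal quantile, and fix $\delta>0$. With pilot size $m=\max\{2,\lceil(2z/\omega)^{2/(1+\delta)}\rceil\}$, the rule of Shivam et al. (2026a) is
$$N=\min\Big\{n\ge m:\ n\ge\frac{4z^2}{\omega^2}\big(V_n^2+n^{-\delta}\big)\Big\},\qquad I=\Big[\widehat G_N\pm \frac{zV_N}{\sqrt N}\Big]. \tag{3.1}$$
This interval always has length at most $\omega$.

For this rule the sub-strata are intervals $A_j=(p_j,p_{j-1}]\cap(0,1)$, with lines $1=p_0\ge\dots\ge p_{L-1}>p_L=0$. The lines and $M$ may depend on $\omega$. Since the usual asymptotic variance is infinite, we truncate at rank $q$ and define
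$$\xi^2=\kappa^2E\,Y((q,1))^2,\qquad C=\frac{4z^2\xi^2}{\omega^2},\qquad \sigma^2=\int_q^1b(u)u^{-1-\gamma}\,du.$$
The truncation enters only the analysis. No observation is trimmed.

## 4. Results

Theorem 1 gives the best possible cost. Theorem 2 treats the efficiency and consistency of (3.1), and Theorem 3 connects the two.

**Theorem 1.** *For all sufficiently small $\omega$ and all $k,L,M\ge1$,*
$$n^*\asymp\omega^{-2}+\frac1k\,\omega^{-\lambda/(1-\gamma^L)}+\frac1M\,\omega^{-\lambda/(1-\gamma)}. \tag{4.1}$$
*If $r\ge2$, the constants depend only on $\tau,r,K,\alpha$. If $r<2$, the lower constant may also depend on $L$. The order is attained by $\widehat G_n\pm\omega/2$ with a fixed $n$ and the lines $p_j=2^{-j}\pi_j(\varepsilon q)$, $j<L$, where $\varepsilon$ is a small constant.*

**Theorem 2.** *Let $r>2$, fix $k$ and $L$, and let $\omega\to0$. For the procedure (3.1), consider the condition*
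$$b(tq)=o(q^\gamma\sigma^2)\quad\text{for every fixed }t>0. \tag{4.2}$$

*(i) If (4.2) holds, then $C\asymp\sigma^2/\omega^2$ and, uniformly over $\mathcal P$,*
$$\frac NC\xrightarrow{P}1,\qquad \frac{EN}{C}\to1,\qquad P(G\in I)\to1-\alpha.$$

*(ii) If (4.2) fails, then for no $P\in\mathcal P$ are there constants $C'=C'(\omega)$ such that $N/C'\xrightarrow{P}1$.*

**Theorem 3.** *Let $r>2$, fix $k$ and $L\ge2$, and suppose $M\to\infty$ as $\omega\to0$. Put $\bar v=\max\{v(q),q^{-\gamma}/M\}$, so that $q^{-\gamma}/\bar v\to\infty$. Take any $\ell\to\infty$ with $\ell^2\le q^{-\gamma}/\bar v$, and use the lines*
$$p_j=\max\big\{(\ell\bar v)^{-(\gamma^{-1}+\dots+\gamma^{-j})},\ \ell q\big\},\qquad 1\le j<L.$$
*Then (4.2) holds, and $EN\asymp\ell\,n^*$ uniformly over $\mathcal P$.*

**Proof.** See the Appendix for all three theorems.

## 5. Discussion on the sub-stratum effect

### 5.1 Number of sub-strata

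The three terms of (4.1) are requirements on the numbers of clusters, interviews and listed households. Table 1 gives the exponent of the middle term, which dominates when $k$ is fixed and clusters are large.

**Table 1.** The exponent $2/(1-\gamma^L)$, for $r\ge2$.

| $\tau$ | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| 1.25 | 5 | 3.125 | 2.551 | 2.298 |
| 1.5 | 3 | 2.25 | 2.077 | 2.025 |
| 1.75 | 2.333 | 2.042 | 2.006 | 2.001 |

Let $r\ge2$, fix $k$, and suppose $M\gtrsim q^{-\gamma}$. Since Theorem 1 is uniform in $L$, the finite-variance order $\omega^{-2}$ is attainable exactly when
$$L\ge\frac{\log\log(1/\omega)}{\log(1/\gamma)}-O(1).$$

The gain depends on the quality of the listing. As $r$ decreases to $\tau$, the exponent returns to the unstratified value $\tau/(\tau-1)$ for every $L$.

### 5.2 Position of the affluence line

Households of rank below $q$ hold a share of income of order $\omega$. Those of rank near $tq$ are interviewed at a rate of order $1/b(tq)$ per cluster and per unit of rank. Since $Cq\asymp q^\gamma\sigma^2$, condition (4.2) says that the survey interviews many households at this level of affluence.

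Because $q^\gamma\sigma^2\lesssim1$, the condition forces $b(tq)\to0$. It therefore fails if the lines are fixed or $M$ is bounded.

Consider two sub-strata with line $p$. If $p\lesssim q$ along a subsequence, then $b(tq)\asymp1$ for large $t$, and (4.2) fails. If $q\ll p\ll1$, then $b(tq)=p+1/M$ and $\sigma^2\asymp p^{-\gamma}+(p+1/M)q^{-\gamma}$. Hence (4.2) is equivalent to
$$\omega^{2/(1-\gamma)}\ll p\ll\omega^{2\gamma/(1-\gamma^2)}\qquad\text{and}\qquad M\gg(p/q)^\gamma,$$
and in that case $C\asymp\omega^{-2}p^{-\gamma}$.

For $\tau=3/2$ the window is $\omega^3\ll p\ll\omega^{3/4}$, and the cost is lowest near its upper end. A line $p=\omega^e$ inside the window remains inside it for nearby $\tau$. With large clusters, validity therefore does not require the exact tail index.

## 6. Concluding remarks

Under infinite variance, a well-placed affluence line lowers the exponent of the survey cost and restores the normal approximation. Each further sub-stratum lowers the exponent again, and Theorem 1 shows that no other partition or estimator does better.

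The results are asymptotic, and the constants in (4.1) are not identified. The lower bound concerns designs with the same sub-strata in every cluster and equal selection probabilities within them. The optimal lines depend on $\tau$. When (4.2) fails, we show that $N$ remains random to first order, but we do not compute the limiting coverage.

## 7. Appendix

We use the following published inequalities.

* **von Bahr and Esseen (1965).** For independent centered $Z_i$ and $1\le e\le2$, $E|\sum Z_i|^e\le2\sum E|Z_i|^e$.
* **Hoeffding (1963, Theorem 4).** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
* **Wald's information bound** (Kaufmann et al., 2016, Lemma 1). Let observations be i.i.d. under $P_0$ and $P_1$, with Kullback–Leibler divergence $d=\mathrm{KL}(P_0\|P_1)$ per observation. If an event determined at an almost surely finite stopping time $N$ has probability at least $1-\alpha$ under $P_0$ and at most $\alpha$ under $P_1$, then $d\,E_0N\ge(1-2\alpha)\log\{(1-\alpha)/\alpha\}$.
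* **Lévy's inequality.** For independent symmetric $Z_i$, $P(\max_i|Z_i|>x)\le2P(|\sum_i Z_i|>x)$.

In Lemmas 1–3, constants depend only on $\tau,r,K$.

**Lemma 1.** *(a) For any two income distributions with finite means,*
$$\mu'(G'-G)=(1-G)(\mu'-\mu)-(D'-D).$$
*In particular, $\mu(\widehat G_n-G)=(1-\widehat G_n)(\widehat\mu_n-\mu)-(\widehat D_n-D)$.*

*(b) $E|\widehat D_n-D|\lesssim n^{-1/2}$ and $\sup_{j\ge n}|\widehat D_j-D|=O_P(n^{-1/2})$.*

*(c) $|\sqrt{n-1}\,V_n-\widehat\kappa_n\sqrt{S_n}|\le2\sqrt n$.*

**Proof.** Part (a) follows from (1.1).

For (b), let $\Delta_n$ be the $L^2(0,\infty)$ norm of $\widehat F_n-F$. Then $|\widehat D_n-D|\le2\sqrt\mu\,\Delta_n+\Delta_n^2$. Each cluster's estimate of $1-F(x)$ lies in $[0,1]$, so its variance is at most $1-F(x)$. Hence $E\Delta_n^2\le\mu/n$. The supremum bound follows from Doob's inequality for the reverse submartingale $\Delta_n^2$.

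Part (c) follows from $|\widehat\psi_n(x)-\widehat\kappa_nx|\le2$ and Minkowski's inequality. ∎

**Lemma 2.** *For every design and $t\in(0,1)$,*
$$E|\widehat\mu_n-\mu|\lesssim t^{1-\beta}+n^{-1/2}+n^{-1/\lambda}\Big\{\int_t^1\Big(\frac{a(u)}k+\frac1M\Big)^{s-1}u^{-s\beta}\,du\Big\}^{1/s}.$$

**Proof.** Ranks below $t$ contribute at most $2E\,Y((0,t])\lesssim t^{1-\beta}$. Put $g_h=X_h\mathbf 1(U_h>t)$ and $\bar g=M^{-1}\sum_hg_h$. Then
$$Y((t,1))-Eg_1=\{E(g_1\mid\Theta)-Eg_1\}+\{\bar g-E(g_1\mid\Theta)\}+\{Y((t,1))-\bar g\}.$$
The first term is bounded, so its average over clusters contributes $O(n^{-1/2})$. By von Bahr–Esseen given $\Theta$, the second has $s$-th absolute moment $\lesssim M^{1-s}Eg_1^s$.

Given all households of the cluster, the third term is a sum of independent centered errors, one for each sub-stratum with $M_j>k$. By Hoeffding and von Bahr–Esseen, its conditional $s$-th absolute moment is
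$$\lesssim\sum_j\Big(\frac{M_j}{kM}\Big)^{s-1}\frac1M\sum_{h:\,U_h\in A_j}g_h^s.$$
Given $\Theta$ and $(U_h,X_h)$ with $U_h\in A_j$, the mean of $M_j$ is at most $1+KM|A_j|$. Jensen's inequality, AN1 and AN2 now bound the $s$-th moments of the last two terms by a constant times the stated integral. Apply von Bahr–Esseen across clusters. ∎

**Lemma 3.** *Put $t_0=(1-\beta)/64$. Let $U$ be uniform and $X=RU^{-\beta}$ with $1\le R\le2$. Suppose $X'\ge X$ is integrable and equals $X$ when $U\ge2t$, where $t\le t_0$. Then*
$$\mu'(G'-G)\ge\tfrac14(1-\beta)(\mu'-\mu).$$

**Proof.** The two distribution functions agree below $(2t)^{-\beta}$. From that point on, both survival functions are at most $2^\tau\cdot2t\le8t$. Hence $D'-D\le16t(\mu'-\mu)$. Also $D\ge1$ and $\mu\le2/(1-\beta)$, so $1-G\ge(1-\beta)/2$. Apply Lemma 1(a). ∎

Lemmas 4–6 are in the setting of Theorem 2, and constants may also depend on $k,L,\delta$. We may assume $2<r\le3$. The population may vary with $\omega$, so all limits are uniform over $\mathcal P$. The Paley–Zygmund inequality gives
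$$P\{R\ge1/(2K)\mid U,\Theta\}\ge1/(4K^4)\quad\text{when }U\le1/2. \tag{A.1}$$
In particular $D$, $1-G$, $\kappa$ and $E(X\wedge1)$ are all of order one.

**Lemma 4.** *Let $B$ be a Borel set. For $e\in\{1,2,r\}$,*
$$E\,Y(B)^e\lesssim\int_Bb(u)^{e-1}u^{-e\beta}\,du.$$
*There is $c>0$ such that, for every nondecreasing $f$ with $f(0)=0$,*
$$Ef(Y(B))\ge c\int_{B\cap(0,1/2)}f\big(c\,b(u)u^{-\beta}\big)\frac{du}{b(u)}.$$

**Proof.** Let household 1 belong to sub-stratum $j$, and let $W$ be the weight it receives if interviewed. Then $W\asymp M_j/M$, and the household is interviewed with conditional probability $1/(MW)$. Thus
$$E\sum_hf(w_hX_h)\mathbf 1(U_h\in B)=E\{f(WX_1)\mathbf 1(U_1\in B)/W\}.$$
At most $kL$ weights are nonzero. So the sum is at most $kL\,f(Y(B))$, and for $f(x)=x^e$ it is at least $(kL)^{1-e}Y(B)^e$.

Condition on $\Theta$ and $U_1=u$. Then $M_j-1$ is binomial and independent of $X_1$, with $EM_j\asymp Mb(u)$ and $EM_j^2\le2(EM_j)^2$. This gives $EW^{e-1}\lesssim b(u)^{e-1}$, and the upper bound follows. By the Paley–Zygmund and Markov inequalities, $M_j/EM_j\in[1/2,16]$ with probability at least $1/16$. With (A.1), this gives the lower bound. ∎

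**Lemma 5.** *(a) As $t\to0$, uniformly over designs, $E\,Y((t,1))^2\asymp\int_t^1b(u)u^{-1-\gamma}du\to\infty$. Thus $\xi\asymp\sigma\to\infty$ and $C\asymp\sigma^2/\omega^2$.*

*(b) For $u\ge q$, $b(u)u^{-\gamma}\lesssim\sigma^2$. For $u\le t$, $b(u)\le b(t)+t$.*

**Proof.** (a) There are only $L-1$ interior lines, so one of the $L$ intervals $(\pi_j(t),\pi_{j-1}(t))$ contains none. If $v(t)\ge4$, then $a\ge\pi_{j-1}/2$ on that interval. Integration over $(\pi_j,2\pi_j)$ gives at least a constant times $\pi_{j-1}\pi_j^{-\gamma}=v(t)\to\infty$. The comparison with the second moment follows from Lemma 4, since $2\beta=1+\gamma$ and the integral over $(1/2,1)$ is bounded.

(b) If $a(u)>2u$, then $(u,2u)$ lies in the sub-stratum of $u$, and integration over it gives the first bound. Otherwise $b(u)u^{-\gamma}\le2+q^{-\gamma}/M\lesssim\sigma^2$. For the second bound, the sub-stratum of $u$ either contains $t$ or lies inside $(0,t)$. ∎

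**Lemma 6.** *Put $T_n=4z^2\kappa^2S_n/\omega^2$. For every $\varepsilon>0$, with probability tending to one,*
$$N>\omega^{-2},\qquad T_N\le(1+\varepsilon)N^2,\qquad T_n\ge(1-\varepsilon)n^2\quad\text{for all }m\le n<N.$$
*Also $\widehat G_N-G\xrightarrow{P}0$ and $NV_N^2/(\kappa^2S_N)\xrightarrow{P}1$.*

**Proof.** Since $EY<\infty$, we have $S_n/n^2\to0$ and $\widehat\mu_n\to\mu$ almost surely. Lemma 1(c) then shows that $N$ is finite.

Lemma 2, with $t$ fixed and then sent to zero, gives $E|\widehat\mu_m-\mu|\to0$. Sample means form a reverse martingale. Doob's inequality and Lemma 1 therefore give
$$\sup_{n\ge m}\big(|\widehat G_n-G|+|\widehat\kappa_n-\kappa|\big)\xrightarrow{P}0.$$
For fixed $t$, the variable $Y((t,1))^2$ has a bounded moment of order $r/2$. By von Bahr–Esseen and Doob, its sample means differ from its expectation by $o_P(1)$, uniformly in $n\ge m$. Lemma 5(a) then yields $\inf_{n\ge m}S_n/n\xrightarrow{P}\infty$. By Lemma 1(c),
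$$\sup_{n\ge m}\Big|\frac{n(V_n^2+n^{-\delta})}{\kappa^2S_n}-1\Big|\xrightarrow{P}0.$$
The claims follow from these facts and (3.1). ∎

### Proof of Theorem 1

The exponent in $v(t)$ has absolute value at most $\gamma$. Multiplying $t$ by a constant therefore changes $v(t)$ by a factor bounded uniformly in $L$. Note also that
$$v(q)\omega^{-\lambda}=\omega^{-\lambda/(1-\gamma^L)},\qquad q^{-\gamma}\omega^{-\lambda}=q^{-1}=\omega^{-\lambda/(1-\gamma)}. \tag{A.2}$$

*Upper bound.* Put $t=\varepsilon q$ and $\tilde p_j=2^{-j}\pi_j(t)$ for $0\le j\le L$. The lines are $\tilde p_1,\dots,\tilde p_{L-1}$, and $\tilde p_L\le t$. Since $s\beta-1=(s-1)\gamma$, (2.1) gives
$$\int_t^1a(u)^{s-1}u^{-s\beta}du\lesssim\sum_{j=1}^L(\tilde p_{j-1}\tilde p_j^{-\gamma})^{s-1}=\sum_{j=1}^L\{2^{1-(1-\gamma)j}v(t)\}^{s-1}\lesssim v(t)^{s-1}.$$
Lemmas 1 and 2 yield
$$E|\widehat G_n-G|\lesssim\varepsilon^{1-\beta}\omega+n^{-1/2}+\Big\{\frac{v(t)/k+t^{-\gamma}/M}{n}\Big\}^{1/\lambda}.$$
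Choose $\varepsilon$ small, and then $n$ equal to a large multiple of the right side of (4.1). By (A.2), $E|\widehat G_n-G|\le\alpha\omega/2$. Markov's inequality proves validity.

*Lower bound.* Fix a valid procedure with finite worst-case expected sample size. Suppose two populations have Gini indices differing by more than $\omega$, and their divergence per cluster is $d$. Wald's bound, applied to the event that $I$ contains the first index, gives $EN\gtrsim1/d$ under the first population. In every population below, $U$ is uniform given $\Theta$.

Let $R=1+\Theta\mathbf 1(U<t_0)$, where $\Theta$ is Bernoulli with parameter $1/2$ or $1/2+\eta/4$. The divergence is at most $\eta^2$, even if $\Theta$ is revealed. By Lemma 3, the Gini indices differ by at least a constant times $\eta$. Taking $\eta$ to be a large multiple of $\omega$ gives $n^*\gtrsim\omega^{-2}$.

For the other two terms, let $P_0$ have no cluster effect, with $R$ independent of $U$ and uniform on $\{1,2\}$. Put $q_1=hq$ for a large constant $h$. Take $t\in[q_1,t_0]$ and a set $B\subset(0,2t)$ of measure $t$, and put $\eta=(q_1/t)^{1-\beta}$. Define $P_1$ by changing the law of $R$ only when $U\in B$:

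* If $r\ge2$, raise the probability of $R=2$ to $1/2+\eta/4$.
* If $r<2$, add $\eta^{1-\lambda}$ to $R$ with probability $\eta^\lambda/2$. This increment has $r$-th moment $1/2$.

In both cases $P_1\in\mathcal P$, and the divergence for one income with rank in $B$ is at most $\eta^\lambda=(q_1/t)^{1-\gamma}$. The mean rises by at least $(\eta/4)\,t\,(2t)^{-\beta}\ge h^{1-\beta}\omega/8$. By Lemma 3, $G$ rises by more than $\omega$ when $h$ is large.

Let $\Lambda(B)$ be the expected number of interviewed households per cluster with rank in $B$. Ranks and selections have the same law under $P_0$ and $P_1$, so the divergence per cluster is at most $\eta^\lambda\Lambda(B)$. A household selected from $A_i$ has its rank uniform on $A_i$. Therefore
$$E_0N\gtrsim\frac{(t/q_1)^{1-\gamma}}{\Lambda(B)},\qquad \Lambda(B)\le\min\Big\{Mt,\ k\sum_{i:\,|A_i|>0}\frac{|B\cap A_i|}{|A_i|}\Big\}. \tag{A.3}$$
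The choice $B=(0,q_1)$ gives $E_0N\gtrsim1/(Mq)$, the third term of (4.1).

For the middle term, write $v=v(q_1)$ and $\pi_j=\pi_j(q_1)$, and suppose first that $v\ge1/t_0$. Order the sets so that $|A_1|\ge\dots\ge|A_L|$, and put $\rho_j=\sum_{i>j}|A_i|$. Let $j\ge1$ be the first index with $\rho_j\le\pi_j$. It exists because $\rho_L=0$.

Then $\rho_{j-1}\ge\pi_{j-1}$, while $q_1\le\pi_j\le t_0\pi_{j-1}$ by (2.1). Hence $|A_j|\ge\pi_{j-1}/2$. Since $\rho_j\le\pi_j$, we can choose
$$B\subset(0,2\pi_j)\cap(A_1\cup\dots\cup A_j),\qquad |B|=\pi_j.$$
For this set, $\Lambda(B)\le2k\pi_j/\pi_{j-1}$. Applying (A.3) with $t=\pi_j$ gives
$$E_0N\gtrsim\frac{\pi_{j-1}\pi_j^{-\gamma}}{k\,q_1^{1-\gamma}}=\frac{v}{k\,q_1^{1-\gamma}}\asymp\frac1k\,\omega^{-\lambda/(1-\gamma^L)}.$$

If $v<1/t_0$, the middle term has order $\omega^{-\lambda}/k$. For $r\ge2$ it is absorbed by the first term. For $r<2$, use (A.3) with $B=(0,t_0)$ and $\Lambda(B)\le kL$. ∎

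### Proof of Theorem 2(i)

By Lemma 5, $C\asymp\sigma^2/\omega^2$. Thus $\sqrt C\,\sigma\asymp C\omega$ and $m=o(C)$. For fixed $t>1$, split $Y$ into
$$Y^{(1)}=Y((q,1)),\qquad Y^{(2)}=Y((q/t,q]),\qquad Y^{(3)}=Y((0,q/t]).$$

*Step 1: moment bounds.* Let $H=\sup_{u>q}b(u)u^{-\beta}$. On $q<u\le tq$, condition (4.2) and Lemma 5(b) give $b(u)u^{-\beta}=o(\sigma^2/\omega)$ uniformly. On $u>tq$, Lemma 5(b) gives $b(u)u^{-\beta}\lesssim t^{\beta-1}\sigma^2/\omega$. Since $t$ is arbitrary, $H=o(C\omega)$. Lemma 4 yields the Lyapunov condition
$$C\,E(Y^{(1)})^r\lesssim C\sigma^2H^{r-2}=o\{(C\omega)^r\}. \tag{A.4}$$
The same lemmas and (4.2) give
$$E(Y^{(2)})^2=o(\sigma^2),\qquad EY^{(3)}\lesssim t^{\beta-1}\omega. \tag{A.5}$$

Put $Z_i=Y_i-Y_i^{(1)}$. Apply the Markov and Kolmogorov inequalities to $Y^{(2)}$ and Markov's inequality to $\sum_iY_i^{(3)}$, and then let $t\to\infty$. This gives
$$\sum_{i\le2C}Z_i^2=o_P(C^2\omega^2),\qquad\max_{n\le2C}\Big|\sum_{i\le n}(Z_i-EZ_i)\Big|=o_P(C\omega). \tag{A.6}$$
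By (A.4), von Bahr–Esseen with exponent $r/2$, and (A.6), we have $T_{\lfloor xC\rfloor}/C^2\xrightarrow{P}x$ for each $x\in[0,2]$. By monotonicity,
$$\sup_{0\le x\le2}\big|T_{\lfloor xC\rfloor}/C^2-x\big|\xrightarrow{P}0. \tag{A.7}$$

*Step 2: concentration of $N$.* Fix a small $\eta>0$. By (A.7) and Lemma 6, with probability tending to one, either $|N/C-1|\le\eta$ or $\omega^{-2}<N\le\eta C$. It remains to exclude early stopping.

By (4.2), the term $1/M$ in $b$ contributes $o(\sigma^2)$ to $\sigma^2$. So some sub-stratum $A_j$, with $a=|A_j|$ and $u_*=p_j\vee q$, satisfies $au_*^{-\gamma}\gtrsim\sigma^2$. It follows that
$$a\gtrsim\sigma^2q^\gamma\asymp Cq,\qquad b\asymp a\ \text{ on }A_j,\qquad u_*\le a/4.$$
For $y\ge4$, put $u=\max\{u_*,(a/y)^\tau\}$. Then $u\le a/4$, so $(u,2u)\subset A_j\cap(0,1/2)$. Lemma 4 gives
$$E(Y^2\wedge y^2)\gtrsim\min\{au^{-\gamma},\,y^2u/a\}=au^{-\gamma}\gtrsim\min\{\sigma^2,\,(Cq)^{\tau-1}y^{2-\tau}\}.$$

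Take $\omega^{-2}/2\le n\le C$. The event $T_n\le8n^2$ has the form $S_n\le y^2$ with $y\asymp n\omega$. Since $q^{\tau-1}=\omega^\tau$, the last display gives $nE\{(Y/y)^2\wedge1\}\gtrsim(C/n)^{\tau-1}$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain
$$P(T_n\le8n^2)\le e\,\big[Ee^{-\{(Y/y)^2\wedge1\}}\big]^n\le\exp\{1-c(C/n)^{\tau-1}\}.$$
If $\omega^{-2}<N\le\eta C$ and $T_N\le2N^2$, then $T_n\le8n^2$ for the power of two with $n\le N<2n$. The probability of this is at most
$$\sum_{i\ge0}\exp\{1-c(2^i/\eta)^{\tau-1}\},$$
which tends to zero with $\eta$. Hence $N/C\xrightarrow{P}1$.

*Step 3: coverage.* The mean of $Y^{(1)}$ is bounded, so $\kappa^2\operatorname{Var}Y^{(1)}\sim\xi^2$. By (A.4), the sum of $\lfloor C\rfloor$ copies of $Y^{(1)}$ is asymptotically normal. Since $N/C\xrightarrow{P}1$, Kolmogorov's inequality allows $\lfloor C\rfloor$ to be replaced by $N$ in the centered sum, as in Anscombe's theorem. With (A.6), this gives
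$$\kappa\sqrt N(\widehat\mu_N-\mu)/\xi\xrightarrow{d}\mathcal N(0,1).$$
Lemma 1(b) gives $\sqrt N(\widehat D_N-D)=O_P(1)=o_P(\xi)$. Lemma 6 and (A.7) give $V_N/\xi\xrightarrow{P}1$ and $\widehat G_N-G\xrightarrow{P}0$. By Lemma 1(a),
$$\sqrt N(\widehat G_N-G)/V_N\xrightarrow{d}\mathcal N(0,1).$$

*Step 4: expectation.* Choose $c_0>0$ such that $E(X\wedge1)\ge2c_0$ on $\mathcal P$. Let $J$ be the last $n$ with $\widehat\mu_n<c_0$, or zero if there is none. Hoeffding's exponential bound for the variables $\sum_hw_{ih}(X_{ih}\wedge1)$ gives $P(\widehat\mu_n<c_0)\le e^{-2nc_0^2}$. Hence $EJ\lesssim1$.

If $C\vee J<n<N$, the stopping condition fails at $n$ and $\widehat\kappa_n\le1/c_0$. Since $C\omega^2\to\infty$, Lemma 1(c) then gives $n\omega\lesssim\sqrt{S_n}$. So for $N'=N\wedge n_0$ with $n_0\le\infty$,
$$N'\le C+J+1+\frac{c_1}{\omega}\Big[\Big\{\sum_{i\le N'}(Y_i^{(1)}+Y_i^{(2)})^2\Big\}^{1/2}+\sum_{i\le N'}Y_i^{(3)}\Big]. \tag{A.8}$$
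For finite $n_0$ and small $\omega$, Wald's identity and (A.5) give
$$EN'\le2C+c_2\sqrt{C\,EN'}+c_2t^{\beta-1}EN',$$
where $c_2$ does not depend on $t$. Taking $t$ large and then $n_0\to\infty$ shows that $EN\lesssim C$.

Now integrate (A.8), with $N'=N$, over the event $\{N>2C\}$, whose probability tends to zero. The Cauchy–Schwarz inequality and Wald's identity give
$$E\{N\mathbf 1(N>2C)\}\le o(C)+c_3t^{\beta-1}C.$$
As $t$ is arbitrary, the left side is $o(C)$. With Step 2, this proves $EN/C\to1$. ∎

### Proof of Theorem 2(ii)

Pass to a sequence $\omega\to0$ along which $b(tq)\gtrsim q^\gamma\sigma^2$ for some fixed $t$. Constants may now depend on $t$ and on this sequence. Suppose that $N/C'\xrightarrow{P}1$. Lemma 6 gives $C'\gtrsim\omega^{-2}$, so $m=o(C')$.

*Step 1: an upper bound on $C'$.* By Lemma 5(b), $b(u)\lesssim q^\gamma\sigma^2$ for $u\le q$. For $h>1$, Lemma 4 therefore gives $E\,Y((q/h,1))^2\lesssim h^\gamma\sigma^2$. With $n=\lceil h^2\sigma^2/\omega^2\rceil$,
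$$E\sqrt{S_n}\lesssim\sqrt{nh^\gamma}\,\sigma+nh^{\beta-1}\omega\lesssim n\omega\,(h^{\gamma/2-1}+h^{\beta-1}).$$
For a large fixed $h$, this implies $P(T_n<n^2/2)\ge1/2$. By Lemma 6, eventually $P(N\le n)\ge1/3$. Hence
$$C'\lesssim\sigma^2/\omega^2\lesssim b(tq)/q. \tag{A.9}$$

*Step 2: one cluster can be large.* We claim that there is $u\ge tq$ with $u\to0$ and $b\asymp C'u$ on $(u,2u)$.

Call $u_0\ge tq$ suitable if $a(u_0)\ge1/M$ and $u_0\lesssim a(u_0)/C'$. Given such a point, put $u=\max\{u_0,a(u_0)/C'\}$. Then $u=o(a(u_0))$, so $(u,2u)$ lies in the sub-stratum of $u_0$, and the claim holds.

If $a(tq)\ge1/M$, then $tq$ is suitable by (A.9). Otherwise (A.9) shows that $u_1=\max\{tq,1/(MC')\}\asymp1/(MC')$. Either $a<1/M$ throughout $(u_1,2u_1)$, and $u=u_1$ works, or this interval contains a suitable point. This proves the claim.

For $x\in(u,2u)$, we have $b(x)x^{-\beta}\gtrsim C'u^{1-\beta}\gtrsim C'\omega$. Lemma 4, with $f$ an indicator, gives a constant $c_4>0$ such that
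$$P(Y>c_4C'\omega)\gtrsim1/C'. \tag{A.10}$$

*Step 3: contradiction.* Put $n=\lfloor(1-\varepsilon)C'\rfloor$ and $x=(c_4C'\omega)^2/2$. By Lemma 6, with probability tending to one,
$$(1-\varepsilon)n^2\le T_n\le T_N\le(1+\varepsilon)^3C'^2.$$
For small fixed $\varepsilon$, this places $S_n$ in a deterministic interval of length less than $x$. Let $(\tilde Y_i)$ be an independent copy of $(Y_i)$. Lévy's inequality gives
$$P\Big(\max_{i\le n}|Y_i^2-\tilde Y_i^2|>x\Big)\le2P(|S_n-\tilde S_n|>x)\to0.$$
However, $x\to\infty$ and $EY$ is bounded, so (A.10) gives
$$P(|Y^2-\tilde Y^2|>x)\ge P(Y^2>2x)\,P(\tilde Y^2\le x)\gtrsim1/C'.$$
As $n\asymp C'$ and the clusters are independent, these two bounds contradict each other. ∎

### Proof of Theorem 3

Since $\ell^{1+\gamma}\bar v\le q^{-\gamma}$, we have $p_1^{-\gamma}=\ell\bar v$. Integration over $(p_1,2p_1)$ gives $\sigma^2\gtrsim\ell\bar v$.

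If $2\le j<L$ and $A_j$ is nonempty, then $p_{j-1}>\ell q$. So $p_{j-1}$ equals the first entry of its defining maximum, and $p_{j-1}p_j^{-\gamma}\le\ell\bar v$. For the top sub-stratum, (2.1) gives $p_{L-1}\le\max\{v(q)q^\gamma,\ell q\}$. Hence
$$(p_{L-1}+1/M)\,q^{-\gamma}\le2\bar v+\ell\omega^2=o(\ell\bar v).$$
Thus $\sigma^2\asymp\ell\bar v$.

For each fixed $t$, eventually $tq<p_{L-1}$ and $b(tq)=p_{L-1}+1/M$. The last display therefore proves (4.2). Theorem 2 gives $EN\asymp\ell\bar v/\omega^2$, while Theorem 1 and (A.2) give $n^*\asymp\bar v/\omega^2$. ∎
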